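# A SHORT PROOF OF CONSISTENCY FOR THE KERNEL ESTIMATOR OF THE LAD NUISANCE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niemiro (1995) proved that a kernel estimator of the Hessian of the least absolute deviations risk is consistent. His main assumptions are a unimodal kernel, four moments of the regressors, atomless residuals, locally uniform convergence of the smoothed Hessians, and bandwidths $h_n\to0$ with $h_n^{-1}=O(n^{1/2})$. We prove the theorem from first principles, under the same assumptions. Vapnik–Červonenkis theory and entropy bounds are replaced by splitting at a median and solving one linear inequality. The argument also gives his rate of convergence for the smooth regression model with five moments, when the kernel is symmetric and has finite variance.

*Mathematics Subject Classification*: Primary 62G07; Secondary 62F12, 60E15.

*Key words and phrases*: least absolute deviations, kernel estimation, maximal inequality.

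## 1. Introduction

Consider independent copies $Z_i=(Y_i,X_i)$ of a random element $Z=(Y,X)$ of $\mathbb R\times\mathbb R^d$. For a given $\alpha\in[0,1]$, the loss $\varrho(s)=\frac12|s|+(\alpha-\frac12)s$ leads to the criteria

$$Q(t)=\mathbf E[\varrho(Y-t^TX)-\varrho(Y)],\qquad Q_n(t)=\frac1n\sum_{i=1}^n[\varrho(Y_i-t^TX_i)-\varrho(Y_i)].$$

The subtracted terms only spare us a moment condition on $Y$. Let $t_0$ minimize $Q$ and let $t_n$ be any measurable minimizer of $Q_n$. Tests and confidence regions for $t_0$ depend on the unknown matrix $D=\nabla^2Q(t_0)$. Given a kernel $K$ and bandwidths $h_n>0$, put

$$\widehat D_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{Y_i-t^TX_i}{h_n}\Big)X_iX_i^T,\qquad \widetilde D_n(t)=\mathbf E\widehat D_n(t).$$

The main result of Niemiro (1995), his Theorem 1, states that $\widehat D_n(t_n)\to_pD$ under the conditions listed in Section 2.

In quantile regression, $\widehat D_n(t_n)$ is named after Powell (1991). Angrist, Chernozhukov and Fernández-Val (2006) treated its consistency in misspecified models, and Kato (2012) proved asymptotic normality. These authors work with a conditional density of $Y$ given $X$. Niemiro's theorem needs no such density, so it also covers discriminant analysis. Moreover, it admits discontinuous kernels and the borderline bandwidth $n^{-1/2}$.

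The original proof verifies a VC subgraph property and then invokes the maximal inequalities of Pollard (1989). These rest in turn on the combinatorics of VC classes, uniform bounds on covering numbers, and an entropy integral. The behaviour of $t_n$ is taken from a separate limit theorem.

We use none of these results. A median argument divides the parameter space into a bounded number of parts, on each of which a fixed share of a sum of half-space indicators is constant. The best constant $\Gamma$ in the relevant maximal inequality then satisfies $\Gamma\le\text{const}+\gamma\Gamma$ with $\gamma<1$. This one bound controls both $\widehat D_n$ and $t_n$. The limit of $\widetilde D_n$ is identified by a single second difference, without interchanging limits and derivatives.

Several ingredients are borrowed. The median argument (Lemma 2) is a weighted form of the pairing step in the linear programming algorithm of Megiddo (1984); see also Dyer (1984). Much stronger partitions are known as cuttings (Chazelle and Friedman 1990). Related covers appear in learning theory as containers and brackets for half-spaces (Braverman et al. 2019, Haghtalab et al. 2020). The statements of Lemmas 3 and 4 are special cases of known inequalities (Pollard 1989). Our recursion is a multivariate relative of the bisection method for partial sums (Móricz 1976), and unrolling it would produce a form of chaining. What we contribute is the combination of this recursion with Megiddo's step, which we have not seen elsewhere, and the resulting short proof.

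Section 2 contains the whole proof of the main theorem. Section 3 is a supplement. It derives the rate in Niemiro's Theorem 3, making explicit a condition on the kernel that his proof also uses. We do not revisit his $L^2$ corollaries or his verification of the consistency hypotheses in particular models.

## 2. Consistency

We keep the labels of Niemiro (1995). The following conditions are in force throughout this section.

**C1.** $Q$ is twice differentiable at $t_0$.

**C2.** $D=\nabla^2Q(t_0)$ is positive definite.

**C3.** The residual $U=Y-t_0^TX$ has no atoms.

**C4.** $\mathbf E|X|^4<\infty$.

**K.** $K:\mathbb R\to[0,\infty)$ has integral 1, is non-decreasing on $(-\infty,0]$ and is non-increasing on $[0,\infty)$.

The original conditions are slightly stronger: **C3** is imposed for all $t$ near $t_0$, and $K$ has one-sided continuity properties. We always assume $h_n\to0$. The remaining hypothesis of the theorem is

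**II.** There are $\eta>0$ and matrices $D(t)$ such that $\sup_{|t-t_0|\le\eta}|\widetilde D_n(t)-D(t)|\to0$.

Here $|\cdot|$ is the euclidean norm of a vector or of the array of entries of a matrix. We write $\|\cdot\|_q$ for the $L^q$ norm. All random suprema below are suprema of jointly Borel functions over Borel sets, so they are measurable for the completed measures (Pollard 1984, Appendix C).

We deal first with the non-random part of the error.

**LEMMA 1.** *Under* **II**, *the function $D(t)$ is continuous at $t_0$ and $D(t_0)=D$.*

*Proof.* The kernel is bounded and has at most countably many discontinuities. By **C3**, $U/h_n$ almost surely avoids them. Dominated convergence shows that each $\widetilde D_n$ is continuous at $t_0$, and hence so is the uniform limit.

Let $|v|\le\eta$ and $\xi=v^TX$. The substitution $U-r\xi=h_ns$ gives

$$\int_{-1}^1(1-|r|)\frac{\xi^2}{h_n}K\Big(\frac{U-r\xi}{h_n}\Big)\,dr=\int(|\xi|-|U-h_ns|)_+K(s)\,ds,$$

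where both sides vanish if $\xi=0$. Take expectations and let $n\to\infty$, using **II** on the left and dominated convergence on the right. Since $(|\xi|-|U|)_+=\varrho(U-\xi)+\varrho(U+\xi)-2\varrho(U)$, we obtain

$$\int_{-1}^1(1-|r|)\,v^TD(t_0+rv)v\,dr=Q(t_0+v)+Q(t_0-v)-2Q(t_0).$$

As $v\to0$, the left side is $v^TD(t_0)v+o(|v|^2)$ and the right side is $v^TDv+o(|v|^2)$. The two symmetric matrices are therefore equal. ■

For the random part we need a geometric fact. Call a vector $a\in\mathbb R^k$ *settled* on a set $A\subset\mathbb R^k$ if $\operatorname{sign}(\theta^Ta)\in\{-1,0,1\}$ is the same for all $\theta\in A$.

**LEMMA 2** (after Megiddo). *For each $k$ there are $M<\infty$ and $c\in(0,1]$ with the following property. Given a random vector $a$ with finitely many values in $\mathbb R^k$, one can partition $\mathbb R^k$ into at most $M$ non-random sets, on each of which $a$ is settled with probability at least $c$.*

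*Proof.* For $k=1$ take $M=3$ and $c=1$. Let $k\ge2$ and suppose $M,c$ work in dimension $k-1$. They also work for random vectors confined to a fixed $(k-1)$-dimensional subspace of $\mathbb R^k$, since then only the projection of $\theta$ on that subspace matters.

The zero vector is settled on every set, so we may replace this value of $a$ by any non-zero vector. After a rotation, every value of $a$ has first coordinate $a_1\ne0$. Dividing $a$ by $a_1$ does not affect being settled, so assume $a_1=1$.

Let $m$ be a median of $a_2$. Dividing the mass at $m$ if necessary, write the law of $a$ as the average of the laws of two independent vectors $a',a''$ with $a_2'\le m\le a_2''$. Put $u=a''-a'$, and let $v$ be the first point of the segment from $a'$ to $a''$ with $v_2=m$. Then

$$a'=v-\lambda u,\qquad a''=v+(1-\lambda)u,\qquad\text{where }0\le\lambda\le1.$$

If $u$ and $v$ are both settled on a set, then so is one of $a',a''$: namely $a'$ if the product of the two signs is $-1$, and $a''$ otherwise.

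Since $u_1=0$ and $v_2=mv_1$, the induction hypothesis applies to both $u$ and $v$. Take a partition for $u$. Subdivide each of its parts $A$ by a partition for the conditional law of $v$, given that $u$ is settled on $A$. This yields at most $M^2$ sets. On each of them, $u$ and $v$ are both settled with probability at least $c^2$. Hence $a$ is settled there with probability at least $c^2/2$. ■

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent fair signs, independent of the data. Khintchine's inequality states that, for $b\in\mathbb R^n$ and even $q\ge2$,

$$\Big\|\sum\varepsilon_ib_i\Big\|_q\le q^{1/2}|b|.\tag{1}$$

(Expand the $q$th power and compare it term by term with the same expression for standard normal variables.) By a *half-space* we mean a set $\{t\in\mathbb R^d:t^Tx>s\}$ or $\{t\in\mathbb R^d:t^Tx\ge s\}$. We allow $x=0$, so $\emptyset$ and $\mathbb R^d$ are included.

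**LEMMA 3.** *There is a constant $C$, depending only on $d$, such that for all $n$, all $b\in\mathbb R^n$ and all half-spaces $H_1,\dots,H_n$,*

$$\Big\|\sup_t\Big|\sum_{i=1}^n\varepsilon_ib_i\mathbf 1_{H_i}(t)\Big|\Big\|_2\le C|b|.\tag{2}$$

*Proof.* Take $M,c$ from Lemma 2 with $k=d+1$. Choose an even $q$ so large that $\gamma=M^{1/q}(1-c)^{1/2}<1$. For fixed $n$, let $\Gamma$ be the least constant for which (2) holds for all $b$ and $H_i$ with $\|\cdot\|_q$ in place of $\|\cdot\|_2$. Clearly $\Gamma\le n^{1/2}<\infty$.

Let $|b|=1$ and let $H_i$ be defined by $(x_i,s_i)$. Apply Lemma 2 to the vector which equals $(x_i,s_i)$ with probability $b_i^2$, and restrict attention to the points $\theta=(t,-1)$. This divides $\mathbb R^d$ into at most $M$ non-empty parts. On each part, the functions $\mathbf 1_{H_i}$ are constant for a set $J$ of indices with $\sum_{i\in J}b_i^2\ge c$.

Consider one part. The sum over $i\in J$ does not depend on $t$ there, and by (1) its $L^q$ norm is at most $q^{1/2}$. By the definition of $\Gamma$, the supremum of the absolute value of the remaining sum has $L^q$ norm at most $\Gamma(1-c)^{1/2}$. Bounding the maximum of the $q$th powers over the parts by their sum, we get

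$$\Gamma\le M^{1/q}\big(q^{1/2}+\Gamma(1-c)^{1/2}\big)=M^{1/q}q^{1/2}+\gamma\Gamma.$$

Thus (2) holds with $C=M^{1/q}q^{1/2}/(1-\gamma)$. ■

Symmetrization and integration over level sets, both classical, carry this bound over to kernel sums.

**LEMMA 4.** *Let $g_t(y,x)=\varphi(y-t^Tx)w(x)$, where $w$ is a vector-valued Borel function, $\varphi\ge0$, and each set $\{\varphi>r\}$ is an interval, possibly empty or unbounded. Suppose $\varphi(y-t^Tx)\le\kappa(y,x)$ for all $t$ in a Borel set $B$, where $\kappa$ is Borel and $\mathbf E\kappa(Z)^2|w(X)|^2<\infty$. Then*

$$\mathbf E\sup_{t\in B}\Big|\frac1n\sum_{i=1}^ng_t(Z_i)-\mathbf Eg_t(Z)\Big|^2\le\frac{16C^2}n\,\mathbf E\kappa(Z)^2|w(X)|^2.$$

*Proof.* Summing over components, we may assume that $w$ is real. Let $(Z_i')$ be an independent copy of the sample. Jensen's inequality, followed by random exchanges of $Z_i$ and $Z_i'$, gives

$$\begin{aligned}\Big\|\sup_B\Big|\sum(g_t(Z_i)-\mathbf Eg_t(Z))\Big|\Big\|_2&\le\Big\|\sup_B\Big|\sum\varepsilon_i(g_t(Z_i)-g_t(Z_i'))\Big|\Big\|_2\\&\le2\Big\|\sup_B\Big|\sum\varepsilon_ig_t(Z_i)\Big|\Big\|_2.\end{aligned}$$

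Condition on the sample and put $b_i=\kappa(Z_i)w(X_i)$. For $t\in B$,

$$g_t(Z_i)=b_i\int_0^1\mathbf 1\{\varphi(Y_i-t^TX_i)>r\kappa(Z_i)\}\,dr.$$

An interval is a difference of two nested half-lines, if we count $\emptyset$ and $\mathbb R$ among these. Hence, for fixed $r$, the integrand equals $\mathbf 1_{H_i}(t)-\mathbf 1_{H_i'}(t)$ for two half-spaces. By Minkowski's inequality and Lemma 3, the conditional $L^2$ norm of $\sup_B|\sum\varepsilon_ig_t(Z_i)|$ is at most $2C|b|$. Square this bound and take expectations. ■

The same inequality locates $t_n$, by a standard convexity argument.

**LEMMA 5.** $t_n-t_0=O_p(n^{-1/2})$.

*Proof.* Put $G_n(t)=n^{-1}\sum(\mathbf 1\{Y_i\le t^TX_i\}-\alpha)X_i$ and $G(t)=\mathbf EG_n(t)$. Apply Lemma 4 with $w(x)=x$ and $\kappa=1$, once to $\varphi=\mathbf 1_{(-\infty,0]}$ and once to $\varphi=1$. It shows that $W_n=\sup_t|G_n(t)-G(t)|=O_p(n^{-1/2})$. We have

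$$Q_n(t+v)-Q_n(t)=\int_0^1v^TG_n(t+rv)\,dr,\tag{3}$$

and taking expectations gives the same formula for $Q$ and $G$. As $Q_n(t_n)\le Q_n(t_0)$, it follows that $Q(t_n)-Q(t_0)\le W_n|t_n-t_0|$.

By **C1** and **C2**, there are $\beta,\delta>0$ such that $Q(t_0+v)-Q(t_0)\ge\beta|v|^2$ for $|v|\le\delta$. By convexity, this difference is at least $\beta\delta|v|$ for $|v|>\delta$. Hence $\min(|t_n-t_0|,\delta)\le W_n/\beta$. ■

**THEOREM 1** (Niemiro). *Assume* **C1**–**C4**, **K** *and* **II**. *If $h_n\to0$ and $h_n^{-1}=O(n^{1/2})$, then $\widehat D_n(t_n)\to_pD$.*

*Proof.* For $\delta>0$ put $U_\delta=\operatorname{sign}(U)(|U|-\delta|X|)_+$. If $|t-t_0|\le\delta$, then $U_\delta$ lies between $0$ and $Y-t^TX$. So Lemma 4 applies with $\varphi(s)=K(s/h_n)$, $w(x)=xx^T$ and $\kappa(Z)=K(U_\delta/h_n)$. It gives

$$\mathbf E\sup_{|t-t_0|\le\delta}|\widehat D_n(t)-\widetilde D_n(t)|^2\le\frac{16C^2}{nh_n^2}\,\mathbf E\,K^2(U_\delta/h_n)|X|^4.\tag{4}$$

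Take $\delta=\delta_n=n^{-1/4}$. Almost surely $U_{\delta_n}\to U\ne0$, and $K$ vanishes at infinity, so $K(U_{\delta_n}/h_n)\to0$. The integrand on the right of (4) is dominated by $K(0)^2|X|^4$, and $1/(nh_n^2)$ is bounded. Thus the right side tends to zero.

By **II** and Lemma 1, also $\sup_{|t-t_0|\le\delta_n}|\widetilde D_n(t)-D|\to0$. Finally, $\mathbf P(|t_n-t_0|\le\delta_n)\to1$ by Lemma 5. ■

Niemiro remarks that **C3** can be omitted if $K$ is continuous. Our proof covers this case too. Each $\widetilde D_n$ is then automatically continuous, and **II** gives

$$K(0)\,\mathbf E|X|^2\mathbf 1\{U=0\}\le h_n\operatorname{tr}\widetilde D_n(t_0)\to0.$$

So $U\neq0$ almost surely on $\{X\ne0\}$, which suffices for the passage to the limit in (4).

## 3. Rates of convergence

Inequality (4) also yields a rate when $Y$ has a smooth conditional density. We replace **C1**–**C4** and **II** by the following conditions.

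**R2.** $D=\mathbf Ef(t_0^TX|X)XX^T$ is positive definite, where $f(y|x)$ is the density of $Y$ given $X=x$.

**R3.** This density exists for every $x$, and its first two derivatives in $y$ are bounded in absolute value by a constant $N$.

**C5.** $\mathbf E|X|^5<\infty$.

**KS.** $K$ is even and $\sigma^2=\int s^2K(s)\,ds<\infty$.

**THEOREM 2.** *Assume* **R2**, **R3**, **C5**, **K** *and* **KS**. *If $h_n\to0$ and $h_n^{-1}=O(n^{1/2})$, then*

$$\widehat D_n(t_n)=D+O_p\big((nh_n)^{-1/2}+h_n^2\big).$$

*Proof.* A probability density with Lipschitz constant $N$ is bounded by $N^{1/2}$. Hence $G(t)=\mathbf E(\mathbf P(Y\le t^TX|X)-\alpha)X$ has the continuous derivative $\mathbf Ef(t^TX|X)XX^T$. Taking expectations in (3) shows that $G=\nabla Q$. Thus **C1**–**C4** hold, and we may use Lemma 5 and (4), neither of which depends on **II**.

Integrating separately over $|U|\le\delta|X|$ and its complement, we find

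$$\mathbf E[K^2(U_\delta/h_n)\mid X]\le N^{1/2}\Big(2\delta|X|K(0)^2+h_n\int K^2(s)\,ds\Big).$$

For fixed $L$ and $\delta=Ln^{-1/2}=O(h_n)$, the right side of (4) is therefore $O(1/(nh_n))$, by **C5**. Together with Lemma 5, this gives

$$\widehat D_n(t_n)-\widetilde D_n(t_n)=O_p((nh_n)^{-1/2}).\tag{5}$$

Next, $\widetilde D_n(t)=\mathbf E\int K(s)f(t^TX+h_ns|X)\,ds\,XX^T$. The mean value theorem yields

$$|\widetilde D_n(t_n)-\widetilde D_n(t_0)|\le N|t_n-t_0|\,\mathbf E|X|^3=O_p(n^{-1/2}).\tag{6}$$

In Taylor's expansion of $f(t_0^TX+h_ns|X)$, the linear term integrates to zero against $K$. So $|\widetilde D_n(t_0)-D|\le\frac12N\sigma^2h_n^2\,\mathbf E|X|^2$. Adding the three bounds completes the proof. ■

In particular, $h_n=n^{-1/5}$ gives the error $O_p(n^{-2/5})$.

The condition $\sigma^2<\infty$ is absent from the statement of Niemiro's Theorem 3, although his bound on the bias uses it. It cannot simply be dropped. Take $X=1$, $\alpha=\frac12$, a standard normal $Y$ and the Cauchy kernel. Then

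$$\widetilde D_n(t_0)-D=\frac1{2\pi}\int(e^{-h_n|s|}-1)e^{-s^2/2}\,ds\sim-\frac{h_n}\pi,$$

while (5) and (6) remain valid. For $h_n=n^{-1/5}$, the error is then of exact order $n^{-1/5}$.
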